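# A SHORT PROOF OF WEIGHTED CONVERGENCE FOR EMPIRICAL DISTRIBUTION FUNCTIONS OF U-STATISTIC TYPE

Claude

*Autonomous unpublished manuscript*

Silverman (1983) proved that the empirical process formed by evaluating a fixed kernel on the $m$-tuples of an i.i.d. sample converges weakly in weighted sup-norm metrics. A short proof is given, in which Jensen's inequality compares the process with a randomly time-changed Brownian bridge. The proof covers every continuous symmetric weight $q$ that is positive on $(0,1)$ and satisfies $\{t\log\log(1/t)\}^{1/2}=o(q(t))$ as $t\to0$. All of Silverman's weights are of this kind.

*Key words and phrases.* Weighted empirical process, U-statistics, weak convergence, Brownian bridge, Gaussian multipliers.

## 1. Introduction

Fix a measurable real function $h$ of $m$ arguments, with no symmetry assumed, and an i.i.d. sequence $X_1,X_2,\dots$ in an arbitrary measurable space. For $J=(j_1,\dots,j_m)$ put $h(X_J)=h(X_{j_1},\dots,X_{j_m})$. Let $H_n$ be the empirical distribution function of the values $h(X_J)$, as $J$ runs through the ordered $m$-tuples of distinct elements of $\{1,\dots,n\}$. These values have a common distribution function $H$, which may have jumps. We study the process

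$$\xi_n=n^{1/2}(H_n-H).$$

For $m=1$, convergence of $\xi_n$ in weighted metrics goes back to Chibisov (1964) and O'Reilly (1974); see also Shorack (1979) and, for a short treatment without weights, Marckert (2008). Silverman (1983) dealt with general $m$. He first reduced the problem to the independent case by averaging. He then combined the strong approximation of Komlós, Major and Tusnády (1975), the Gaussian modulus of continuity bound of Garsia (1972), and a separate estimate on an interval shrinking with $n$. Schneemeier (1993) relaxed both the i.i.d. assumption and the conditions on the weight. Another route is the general theory of U-processes of Arcones and Giné (1993), which uses randomization, decoupling and metric entropy.

Our purpose is to give a proof that needs no strong approximation, chaining or entropy, and does not assume Donsker's theorem. Let $B$ be a Brownian bridge and $F_k$ an independent uniform empirical distribution function, where $k=[n/m]$ is the integer part of $n/m$. Convexity alone bounds the mean of a seminorm of $\xi_n$ by $5m^{1/2}$ times the mean of the same seminorm of $B\circ F_k\circ H$. Since $F_k$ tends to the identity, $\xi_n$ inherits its tightness from the path continuity of the single process $B$.

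The ingredients of this comparison are known. Averaging over permutations is due to Hoeffding (1963), and its use for tightness is taken from Silverman. Gaussian multipliers are a standard tool (Giné and Zinn, 1984), and the fact that on the line they give a time-changed Brownian path is folklore. The passage to positive parts of exchangeable multipliers comes from Proposition 2 of Fromont (2007); see also Section 2.2 of Arlot, Blanchard and Roquain (2010). What is offered here is their combination, and each of these steps is proved below.

Finally, some technical conventions. The supremum norm is written $\|\cdot\|$. Weak convergence means convergence of the outer expectations of all bounded continuous functionals. It therefore implies convergence in the sense of Dudley (1978), used by Silverman, where the functionals must also be measurable for the ball sigma-field. Like Silverman, we use Hoeffding's (1948) finite dimensional central limit theorem and the usual equicontinuity criterion. The latter is taken in the following form (van der Vaart and Wellner, 1996, Theorems 1.5.4 and 1.5.7 and Addendum 1.5.8).

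**(C)** *Let $Z_n$ be processes with bounded paths on a totally bounded semimetric space $(T,d)$. Suppose that their finite dimensional distributions converge and that, for each $\varepsilon>0$,*

$$\lim_{\delta\to0}\limsup_{n\to\infty}P^*\Big\{\sup_{d(x,y)<\delta}|Z_n(x)-Z_n(y)|>\varepsilon\Big\}=0.$$

*Then $Z_n$ converges weakly in the supremum norm to a process with uniformly $d$-continuous paths.*

## 2. The main result

For a non-negative function $\psi$, and $f,g$ in $D[-\infty,\infty]$, put $\rho_\psi(f,g)=\sup_x|f(x)-g(x)|/\psi(x)$, where $0/0=0$.

**THEOREM A.** *Let $q$ be continuous on $[0,1]$ and positive on $(0,1)$, with $q(t)=q(1-t)$. Suppose that*

$$\{t\log\log(1/t)\}^{1/2}/q(t)\to0\quad\text{as }t\to0^+, \tag{1}$$

*and put $\psi=q\circ H$. Then $\xi_n$ converges weakly in $(D[-\infty,\infty],\rho_\psi)$ to a centred Gaussian process $W^*$, whose paths are continuous wherever $H$ is continuous. Its covariance is*

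$$EW^*(x)W^*(y)=\sum_J\sum_KP\{h(X_J)\le x,\ h(X_K)\le y\}-m^2H(x)H(y), \tag{2}$$

*where $J$ runs through the cyclic shifts of $(1,\dots,m)$ and $K$ through those of $(1,m+1,\dots,2m-1)$.*

This contains Theorem A of Silverman (1983). There $q$ is symmetric, and is continuous, non-negative and increasing on $[0,\frac12]$. The function $v(t)=t^{1/2}/q(t)$ increases from $v(0^+)=0$, and $\int_0^{1/2}\{\log(1/s)\}^{1/2}dv(s)<\infty$. Such a $q$ is positive on $(0,1)$, and (1) holds because

$$v(t)\{\log(1/t)\}^{1/2}\le\int_0^t\{\log(1/s)\}^{1/2}\,dv(s)\to0 .$$

Silverman asked whether his integral condition could be replaced by (1), and the theorem shows that it can. In view of Schneemeier's work, we claim no priority for enlarging the class of weights.

The following notation is used throughout. Put $u=1/q$ on $(0,1)$ and $u(0)=u(1)=0$. Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$, and let $F_k$ be the empirical distribution function of $U_1,\dots,U_k$. Let $B$ be a continuous Brownian bridge independent of the $U_i$.

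**PROOF OF THEOREM A.** We apply (C) to $Z_n=(u\circ H)\,\xi_n$ on $[-\infty,\infty]$, with the totally bounded semimetric $d(x,y)=|H(x)-H(y)|$.

Almost surely, every value $Y=h(X_J)$ has $H(Y)>0$ and $H(Y-)<1$. Thus $H_n=0$ wherever $H$ is near enough to $0$, and $H_n=1$ wherever $H$ is near enough to $1$. Since $tu(t)\to0$ as $t\to0$, it follows that $Z_n$ lies in $D[-\infty,\infty]$ and that $\xi_n=\psi Z_n$.

Each $H_n(x)$ is a U-statistic whose kernel $g_x$ is the symmetrization of the bounded function $1\{h\le x\}$. By Hoeffding (1948, Theorem 7.1), the finite dimensional distributions of $\xi_n$ have centred normal limits, with covariance

$$m^2\operatorname{cov}\{g_x(X_1,\dots,X_m),\ g_y(X_1,X_{m+1},\dots,X_{2m-1})\}.$$

Grouping terms by the two positions occupied by $X_1$ gives (2). The finite dimensional distributions of $Z_n$ therefore converge as well.

Now let

$$\Omega_n(\delta)=\sup_{d(x,y)<\delta}|Z_n(x)-Z_n(y)|.$$

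By right continuity, $x$ and $y$ may be restricted to $\mathbb Q\cup\{\pm\infty\}$. Hence $\Omega_n(\delta)$ is an increasing limit of seminorms of $\xi_n$, each involving finitely many points. Apply Proposition 1 below to each of these seminorms and use monotone convergence. For $k=[n/m]\ge2$ this gives

$$
\begin{aligned}
E\Omega_n(\delta)&\le5m^{1/2}\,E\sup_{|s-t|<\delta}|u(s)B(F_k(s))-u(t)B(F_k(t))|\\
&\le5m^{1/2}\big\{Ew(\delta)+2E\|u\cdot(B\circ F_k-B)\|\big\},
\end{aligned}
$$

where $w$ is the modulus of continuity of $uB$ on $[0,1]$. By Proposition 2 below, the right side tends to zero when first $n\to\infty$ and then $\delta\to0$.

Markov's inequality and (C) show that $Z_n$ converges weakly to a process $Z$ with uniformly $d$-continuous paths. Such paths, like $\psi$, lie in $D[-\infty,\infty]$ and are continuous wherever $H$ is. Finally $\rho_\psi(\psi f,\psi g)\le\|f-g\|$, so $\xi_n=\psi Z_n$ converges weakly in $\rho_\psi$ to $W^*=\psi Z$. □

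We turn to the two propositions. The first is the comparison described in the introduction.

**PROPOSITION 1.** *Let $N(f)$ be a seminorm of the vector $(f(x_1),\dots,f(x_p))$, for fixed points $x_1,\dots,x_p$. If $k=[n/m]\ge2$, then*

$$EN(\xi_n)\le5m^{1/2}\,EN(B\circ F_k\circ H).$$

**PROOF.** For $1\le i\le k$, set

$$\eta_i(x)=1\{U_i\le H(x)\}-H(x),\qquad b_i=B(i/k)-B((i-1)/k).$$

The $\eta_i$ are independent and centred. The $b_i$ sum to zero, and they are exchangeable, being centred and jointly normal with covariances $\delta_{ij}/k-1/k^2$. If $r_i$ is the rank of $U_i$ among $U_1,\dots,U_k$, then

$$B(F_k(H(x)))=\sum_ib_{r_i}1\{U_i\le H(x)\}=\sum_ib_{r_i}\eta_i(x).$$

Given the $U_i$, the vector $(b_{r_i})$ has the same law as $(b_i)$. So $B\circ F_k\circ H$ has the same law as $\sum b_i\eta_i$. Writing $b^+=\max(b,0)$, we claim that

$$EN\Big(\sum b_i\eta_i\Big)\ \ge\ EN\Big(\sum b_i^+\eta_i\Big)\ \ge\ Eb_1^+\cdot EN\Big(\sum\eta_i\Big)\ \ge\ kEb_1^+\cdot EN(H_n-H). \tag{3}$$

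Each step is Jensen's inequality. For the first, fix $B$ and integrate out those $\eta_i$ for which $b_i<0$. For the second, fix the $U_i$ and integrate out $B$.

For the third, cut the first $km$ entries of a permutation of $\{1,\dots,n\}$ into consecutive blocks $J_1,\dots,J_k$ of length $m$. The $h(X_{J_i})$ are independent with distribution function $H$, so the process $\sum_i(1\{h(X_{J_i})\le\cdot\}-H)$ has the same law as $\sum\eta_i$. Its average over all permutations is $k(H_n-H)$, which proves (3).

To finish, note that $kEb_1^+=\{(k-1)/(2\pi)\}^{1/2}$, that $n<m(k+1)\le3m(k-1)$, and that $6\pi<25$. □

**PROPOSITION 2.** *Let $q$ be as in Theorem* A, *and let $w$ be the modulus of continuity of $uB$ on $[0,1]$. Then*

$$\lim_{\delta\to0}Ew(\delta)=0\qquad\text{and}\qquad\lim_{k\to\infty}E\|u\cdot(B\circ F_k-B)\|=0 .$$

**PROOF.** Put $\varphi(t)=\{t\log(2+\log(1/t))\}^{1/2}$ on $(0,1]$, and $\varphi(0)=0$. Condition (1) says that $u(t)\varphi(t)\to0$ as $t\to0$. The function $\varphi$ increases, since $(\varphi^2)'\ge\log2-\frac12>0$, while $t^{-1/2}\varphi(t)$ decreases. Therefore $\varphi(s)\le\lambda^{1/2}\varphi(t)$ whenever $s\le\lambda t$ and $\lambda\ge1$. Define

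$$G=\sup_{0<t\le1}|B(t)|/\varphi(t),\qquad R_k=\sup_{0<t\le1}F_k(t)/t\ \ge1 .$$

Then, for all $t$,

$$|B(t)|\le G\varphi(t),\qquad|B(F_k(t))|\le G\varphi(F_k(t))\le GR_k^{1/2}\varphi(t). \tag{4}$$

The random factors are controlled by two union bounds. These are crude forms of the law of the iterated logarithm and of Daniels' (1945) identity $P(R_k>\lambda)=1/\lambda$, $\lambda\ge1$.

**LEMMA 1.** *The absolute constant $A=\sup_kE(GR_k^{1/2})$ is finite.*

**PROOF.** By independence, the two factors can be treated separately. Write $B(t)=W(t)-tW(1)$, with $W$ a Brownian motion. The reflection principle gives $P(\sup_{t\le a}|W(t)|>y)\le2e^{-y^2/(2a)}$. On $(e^{-j-1},e^{-j}]$ we have $\varphi^2\ge e^{-j-1}\log(j+3)$. Hence, for $\lambda\ge2e$,

$$P\Big(\sup_{0<t\le1}|W(t)|/\varphi(t)>\lambda\Big)\le2\sum_{j\ge0}(j+3)^{-\lambda^2/(2e)}\le2\sum_{j\ge3}j^{-\lambda}.$$

This is integrable over $\lambda\ge2e$, and $t/\varphi(t)$ is bounded, so $EG<\infty$.

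If $R_k>\lambda$ then, for some $i\ge1$, at least $i$ of $U_1,\dots,U_k$ lie below $i/(k\lambda)$. Hence, for $\lambda\ge2e$,

$$P(R_k>\lambda)\le\sum_{i=1}^k\binom ki\Big(\frac i{k\lambda}\Big)^i\le\sum_{i\ge1}(e/\lambda)^i\le2e/\lambda .$$

Thus $ER_k^{1/2}=\int_0^\infty P(R_k>s^2)\,ds$ is bounded in $k$. □

We return to Proposition 2. It is enough to prove both assertions with $[0,1]$ replaced by $[0,\frac12]$. Indeed, replacing $U_i$ by $1-U_i$ and $B(t)$ by $B(1-t)$ preserves the joint law and exchanges the two halves of the interval. (It also replaces $F_k$ by its left-continuous version, which almost surely leaves the supremum unchanged.)

On $[0,\frac12]$ the function $u\varphi$ is bounded and tends to zero at the origin. By (4), $uB$ is therefore continuous on $[0,\frac12]$ and bounded there by a constant multiple of $G$. The first assertion follows by dominated convergence.

For the second, fix $\theta$ in $(0,\frac12)$. Using (4) on $[0,\theta]$, we obtain

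$$E\sup_{t\le1/2}u(t)|B(F_k(t))-B(t)|\le2A\sup_{t\le\theta}u(t)\varphi(t)+E\|B\circ F_k-B\|\,\max_{\theta\le t\le1/2}u(t).$$

By the Glivenko–Cantelli theorem and the uniform continuity of $B$, the variable $\|B\circ F_k-B\|$ tends to zero almost surely. It is at most $2\varphi(1)G$, so its mean also tends to zero. Let $k\to\infty$ and then $\theta\to0$. □

## 3. A bound for use with GL-statistics

Silverman's central limit theorem for GL-statistics (his Theorem B) draws on weak convergence only to obtain $\rho_\psi(H_n,H)=O_p(n^{-1/2})$. The comparison above gives this directly, in a finite sample form that is uniform in the kernel and in the law of the observations.

**COROLLARY.** *Let $q$ be as in Theorem* A, *and let $\varphi$ and $A$ be as above. For all $n\ge2m$,*

$$E\rho_\psi(H_n,H)\le10A\,(m/n)^{1/2}\sup_{0<t\le1/2}\varphi(t)/q(t).$$

**PROOF.** Almost surely $n^{1/2}\rho_\psi(H_n,H)=\|Z_n\|$. Proposition 1 and monotone convergence give $E\|Z_n\|\le5m^{1/2}E\|u\cdot(B\circ F_k)\|$. By (4) and symmetry, each half of $[0,1]$ contributes at most $A\sup_{t\le1/2}u(t)\varphi(t)$ to the last expectation. □
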